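\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\nn}[1]{[\![#1]\!]}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Continuum limit of critical crowd dynamics on a ring with long-range moves:\\ conserved directed percolation and depinning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We derive the field theory of the Manna universality class from microscopic rules, in one dimension and in a limit where the range of the moves diverges. Agents compete for $N$ resources on a ring and leave overcrowded ones in parallel, with jumps of range of order $N^{3/4}$. The process starts from a small perturbation of a random frozen state, at a density within $O(N^{-1/2})$ of the mean field threshold. For a large class of rules, we prove that the activity and the density converge to the Langevin equations of conserved directed percolation, and that the freezing time converges with them. The class contains the crowd avoiding strategies of the Kolkata Paise Restaurant problem and the Abelian and non-Abelian Manna sandpiles. The rule survives only through one explicit coefficient. We show that the singular limit equations have a global solution, unique in law. On bounded time intervals, this law is mutually absolutely continuous with that of a quenched Edwards--Wilkinson interface. For the Abelian sandpile the two laws coincide.
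\end{abstract}

\maketitle

\section{Introduction}
\noindent Very different rules of individual behavior can produce the same collective behavior near a phase transition. Statistical mechanics explains this by a coarse-grained equation that all the rules share. Competition for resources gives an example. Starting from the Kolkata Paise Restaurant problem~\cite{KPR}, Ghosh, De Martino, Chatterjee, Marsili and Chakrabarti~\cite{Ghosh} let $gN$ agents move among $N$ restaurants until each is alone. They found a transition from a frozen to an active phase as $g$ grows. For two different strategies, they measured exponents close to those of the Manna sandpile~\cite{Manna}.

The accepted explanation~\cite{VDMZ,Rossi} is that in all such models the activity $\rho$ and the excess density $\phi$ obey the equations of conserved directed percolation (C-DP),
\begin{equation}\label{cdp}
\partial_t\rho=\Delta\rho+\phi\rho-b\rho^2+\sqrt{2\rho}\,\xi,\qquad \partial_t\phi=\Delta\rho,
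\end{equation}
where $\xi$ is space-time white noise. Sandpiles have also long been conjectured to behave like elastic interfaces in a random medium~\cite{PB,AM}. Le Doussal and Wiese~\cite{LDW} found a formal change of variables that turns Eq.~(\ref{cdp}) with $b=1$ into the quenched Edwards--Wilkinson (QEW) equation. They describe the link between the particles and Eq.~(\ref{cdp}) as accepted but unproven. A non-rigorous coarse-graining is given in Ref.~\cite{Wiese}.

Rigorous work on spatial models has mainly concerned the existence and location of the transition for Abelian rules~\cite{RS,ST,HJJ}. On the complete graph, the crowd dynamics is known as the dispersion process~\cite{Cooper}. There, for the rule in which all crowded agents leave, De Ambroggio, Makai, Panagiotou and Steibel~\cite{DMPS} proved that the critical activity converges to a logistic Feller diffusion, and found the law of the freezing time. That limit has no space variable, so $\phi$ is a constant. For ordinary directed percolation, which has no conserved field, Mueller and Tribe~\cite{MT} derived the Langevin equation from the long-range contact process in one dimension. We know of no corresponding theorem for C-DP. The main obstacle is that $\phi$ is as rough as white noise in space. The product $\phi\rho$ then needs a definition, and it cannot be removed by the usual change of measure to prove uniqueness.

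In this paper we prove that Eq.~(\ref{cdp}) is well posed on a circle, for white noise initial density and smooth positive initial activity. We show that it is the limit of near-critical crowd dynamics with long-range moves, for Abelian and non-Abelian rules alike, and we make the map to the interface rigorous. This is universality in the weak sense: the range diverges, and the rescaled length and time stay finite. We do not compute critical exponents.

Sec.~\ref{sec:model} defines the models and Sec.~\ref{sec:res} states the results. The continuum equations are treated in Sec.~\ref{sec:cont} and the particle models in Sec.~\ref{sec:part}. Sec.~\ref{sec:sum} discusses what remains open.

\section{The models}\label{sec:model}
\noindent A restaurant is \emph{crowded} if it holds $j\ge2$ agents. At each step, simultaneously and independently, every such restaurant loses a random number $D_j$ of agents, with law $\pi_j$ on $\{0,\dots,j\}$. Lone agents stay, so $D_0=D_1=0$. We call $(\pi_j)$ the \emph{rule}, and assume only that
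\begin{equation}\label{hyp}
\pi_2(2)>0,\qquad \pi_3(0)<1,\qquad \pi_4(0)<1 .
\end{equation}
The main examples are the two models of Ref.~\cite{Ghosh} and the Abelian stochastic sandpile~\cite{Dhar} with parallel update:
\begin{itemize}
\item[(A)] each of the $j$ agents stays independently with probability $1/j$;
\item[(B)] each stays independently with probability $p\in[0,1)$, the patience ($p=0$ is Manna's rule);
\item[(S)] exactly two agents leave.
\end{itemize}

The $N=LR$ restaurants form $L$ districts of $R$ restaurants each, arranged on a ring. Each leaving agent independently picks a uniform restaurant among the $3R$ in its own and the two adjacent districts. The geometry is thus fully connected at short distances and one-dimensional at long ones.

Put $\mu_j=\E D_j$ and $\mu=\mu_2$, and define
\begin{gather}
q=\frac{\pi_2(2)}{\mu},\qquad g_c=1-q,\qquad
\chi=\frac{(g_c-q)\pi_3(3)-q\,\pi_3(2)}{1-\pi_3(0)},\nonumber\\
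b=g_c\Big[1+q+\frac{\mu q^2}{2}-\Big(1-\frac{\mu g_c}{2}\Big)\chi\Big].\label{b}
\end{gather}
Then $0<q\le1/2$, $\pi_2(1)=\mu(g_c-q)$ and $\mu g_c=1-\pi_2(0)\le1$. Since $\chi\le1-2q$, every rule has $b\ge3qg_c>0$.

Fix $\ell>0$ and place the districts at spacing $\eps=\ell/L$ on the circle $\mathbb T$ of length $\ell$. We let $L\to\infty$ with
\begin{equation}\label{scales}
R=\Big\lfloor\frac{9q}{g_c\eps^3}\Big\rfloor,\qquad
\tau=\frac{\mu g_c\eps^2}{3},\qquad
\kappa=\frac{Rg_c\tau}{\mu}\sim\frac{3qg_c}{\eps}.
\end{equation}
One step takes time $\tau$. Thus $N\asymp L^4$, $R\asymp N^{3/4}$ and $\tau\asymp N^{-1/2}$. Let $n_j=n_j(t,x)$ count the restaurants of district $x$ with $j$ agents at time $t\in\tau\mathbb N$. The rescaled activity, density and height are
\begin{equation}\label{fields}
\rho^\eps_t=\frac1{\mu\kappa}\sum_j\mu_jn_j,\qquad
\phi^\eps_t=\frac{g_c}{\kappa}\Big(\sum_jjn_j-g_cR\Big),\qquad
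h^\eps_t=\tau\sum_{s<t}\rho^\eps_s .
\end{equation}
Here $g_ch^\eps$ is the compensator of the number of departures per restaurant.

The initial state is the perturbed frozen state used in the stability analysis of Ref.~\cite{Ghosh}. Fix $\theta\in\mathbb R$ and a smooth function $\rho_0>0$ on $\mathbb T$. The restaurants independently hold $0$, $1$ or $2$ agents with probabilities $1-g+\delta$, $g-2\delta$ and $\delta$, where in district $x$
\begin{equation}\label{init}
g=g_c+\frac{\kappa\theta}{g_cR},\qquad \delta=\frac{\kappa\rho_0(x)}{R}.
\end{equation}
The window $g-g_c=O(R^{-2/3})$ is the Ginzburg scale at which mean field theory is expected to fail in one dimension (compare Ref.~\cite{Lubeck}).

\section{Results}\label{sec:res}
\subsection{Meaning of the equations}
\noindent Put $a=3/7$. If a distribution $f$ on $\mathbb T$ is locally the derivative of a continuous function, write $f(I)$ for its integral over an arc $I$. Set
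\[
\|f\|_*=\sup_I\frac{|f(I)|}{|I|^a},\qquad
\nn{f}=\sup_{s<t}\frac{\|f_t-f_s\|_*}{(t-s)^a},
\]
where $s,t$ run over the time interval under consideration. We write $\partial$ for the space derivative. Integration by parts gives
\begin{equation}\label{prod}
|(uf)(I)|\le\Big(\sup_I|u|+|I|\sup_I|\partial u|\Big)\sup_J|f(J)|,
\qquad \|uf\|_*\le C\|u\|_{C^1}\|f\|_* ,
\end{equation}
where $J$ runs over the subarcs of $I$ with the same left endpoint. Also $\|\partial u\|_\infty\le2\|u\|_\infty/r+r^a\|\Delta u\|_*$ for all $r>0$. If $h_t=\int_0^t\rho_s\,ds$ with $0\le\rho\le K$, optimizing over $r$ yields
\begin{equation}\label{interp}
\|\partial(h_t-h_s)\|_\infty\le CK^{3/10}\nn{\Delta h}^{7/10}(t-s)^{3/5}.
\end{equation}

We use the \emph{sewing lemma}~\cite{FH}. Let $\Xi(s,t)$ take values in a Banach space, with $\|\Xi(s,t)-\Xi(s,u)-\Xi(u,t)\|\le A(t-s)^\gamma$ for $s<u<t$, where $\gamma>1$. Then the sum of $\Xi$ over any partition of $[s,t]$ is within $C_\gamma A(t-s)^\gamma$ of $\Xi(s,t)$, and these sums converge as the mesh vanishes. If $\phi_t=\phi_0+\Delta h_t$ and $\|\phi_0\|_*+\nn{\Delta h}<\infty$, the lemma applies to $\Xi=\phi_s(h_t-h_s)$ with $\gamma=3/7+3/5=36/35$. The limit $\int\phi\,dh$ is our definition of $\int\phi\rho\,ds$.

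Let $\phi_0=\theta+\zeta$, where $\zeta$ is an $\mathcal F_0$-measurable standard white noise on $\mathbb T$. A \emph{solution of Eq.~(\ref{cdp}) up to a bounded stopping time $\sigma$} is an adapted continuous field $\rho\ge0$, starting at $\rho_0$, with $\nn{\Delta h}<\infty$ on $[0,\sigma]$ and the following property. With $\phi=\phi_0+\Delta h$ and
\begin{equation}\label{mp}
\cM_t=\rho_t-\rho_0-\Delta h_t-\int_0^t\phi\,dh+b\int_0^t\rho^2\,ds,
\end{equation}
the process $\ip{\cM_{t\wedge\sigma},f}$ is a continuous local martingale with bracket $2\ip{h_{t\wedge\sigma},f^2}$ for every smooth $f$. Thus $\cM$ extends to a martingale measure~\cite{Walsh} of intensity $2\rho\,dx\,ds$. A \emph{global solution} is a solution up to every deterministic time.

To define the interface, let $W$ be a white noise on $\mathbb T\times\mathbb R_+$, independent of $\zeta$. Write $W(I,G)$ for its integral over $\{(x,u):x\in I,\ 0\le u\le G(x)\}$. Lemma~\ref{lem:W} defines this simultaneously for all $G\in C^{1+a}$. The pinning force along a curve $h$ is the distribution
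\[
\eta(\cdot,h)=e^{-h}\big(W(\cdot,e^{2h}-1)-\zeta\big).
\]
At fixed heights $u,u'\ge0$, it is a centered Gaussian field with covariance $\delta(x-x')e^{-|u-u'|}$. The QEW equation is
\begin{equation}\label{qew}
\partial_th=\Delta h+\eta(x,h)-\eta(x,0)+\theta+(\rho_0-\theta)e^{-h},\qquad h_0=0 .
\end{equation}
The static force $-\eta(x,0)$ and the last term record the initial state; the last term vanishes if $\rho_0\equiv\theta$. A solution must have $\partial_th$ continuous and nonnegative. For each $t$, it must have $h_t\in C^{1+a}$ and satisfy Eq.~(\ref{qew}) as an identity of distributions in $x$.

\subsection{The continuum limit}
\noindent In all three theorems, $\ell>0$, $\theta\in\mathbb R$ and the smooth profile $\rho_0>0$ are fixed.

\begin{theorem}\label{th:well}
For every $b>0$, Eq.~(\ref{cdp}) on $\mathbb T$ with initial data $(\rho_0,\theta+\zeta)$ has a global solution. The law $\mathbf P_b$ of $(\rho,\phi)$ is unique.
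\end{theorem}

\begin{theorem}\label{th:conv}
Take any rule satisfying (\ref{hyp}), with the scaling (\ref{scales}) and the initial state (\ref{init}). As $L\to\infty$, $(\rho^\eps,\phi^\eps)$ converges in law to $\mathbf P_b$, with $b$ given by Eq.~(\ref{b}). The convergence is locally uniform in $(t,x)$ for the linear interpolations of $\rho^\eps_t(x)$ and $\int_0^x\phi^\eps_t$. Jointly, the first rescaled time $t_f^\eps$ at which no restaurant is crowded converges in $[0,\infty]$ to $t_f=\inf\{t:\rho_t\equiv0\}$.
\end{theorem}

\begin{theorem}\label{th:dep}
For almost every $(\zeta,W)$, Eq.~(\ref{qew}) has exactly one solution on $[0,\infty)$, and $(\partial_th,\theta+\zeta+\Delta h)$ has law $\mathbf P_1$. For every $b>0$ and $T<\infty$, the laws $\mathbf P_b$ and $\mathbf P_1$ on $[0,T]$ are mutually absolutely continuous, with
\begin{equation}\label{rn}
\frac{d\mathbf P_b}{d\mathbf P_1}=\exp\Big(\frac{1-b}{2}\int_0^T\!\!\int\rho\,d\cM-\frac{(1-b)^2}{4}\int_0^T\!\!\int\rho^3\,dx\,ds\Big),
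\end{equation}
where $\cM$ is given by Eq.~(\ref{mp}) with $b=1$.
\end{theorem}

\subsection{Models A and B and the sandpiles}
\noindent Table~\ref{tab} evaluates Eq.~(\ref{b}). The thresholds of models A and B are those found in Ref.~\cite{Ghosh}. The Abelian sandpile has $b=1$, so its height converges to the QEW interface itself. In model B, the coefficient goes from $7/8$ to $1$ as the patience goes from $0$ to $1$. In particular, model A has exactly the same limit as model B at a patience $p\approx0.249$. For Manna's rule, $2b=7/4$ is the quadratic coefficient found on the complete graph in Ref.~\cite{DMPS}.

\begin{table}[h]
\begin{tabular}{|l|c|c|}
\hline
Rule & $g_c$ & $b$\\ \hline
Model A & $3/4$ & $1569/1664$\\ \hline
Model B & $(1+p)/2$ & $1-(1-p)^2(1+p^2)/[8(1+p+p^2)]$\\ \hline
Manna (B with $p=0$) & $1/2$ & $7/8$\\ \hline
Abelian sandpile S & $1/2$ & $1$\\ \hline
\end{tabular}
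\caption{Mean field threshold and coefficient of the limit equation.}\label{tab}
\end{table}

\section{Analytical treatment of the continuum equations}\label{sec:cont}
\noindent Fix $T<\infty$. For $K>\max\rho_0$, put $\sigma_K=T\wedge\inf\{t:\max\rho_t\ge K\}$. We show that solutions up to $\sigma_K$ are unique in law and are unlikely to reach a large $K$. Existence will come from the particles.

\subsection{Basic estimates}
\noindent The estimates of this subsection, like (\ref{prod}) and (\ref{interp}), also hold on the lattice, uniformly in $\eps$. There, arcs are unions of cells, times are multiples of $\tau$, integrals are sums, and $\partial$ and $\Delta$ are difference quotients.

Since $a<1/2$, Kolmogorov's dyadic chaining gives the following for a continuous field $X$, when the hypothesis holds for every $p\ge2$:
\begin{equation}\label{kolm}
\begin{split}
\E|(X_t-X_s)(I)|^p\le C_p\big(v|I|(t-s)\big)^{p/2}&\ \Longrightarrow\ \E\nn{X}\le C\sqrt v,\\
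\E\sup_t|X_t(I)|^p\le C_p(v|I|)^{p/2}&\ \Longrightarrow\ \E\sup_t\|X_t\|_*\le C\sqrt v .
\end{split}
\end{equation}

Let $S_r=e^{r\Delta}$. On the lattice take $S_r=(1+\tau\Delta)^{r/\tau}$, a symmetric walk with holding probability at least $1/3$, and read $r+\tau$ for $r$ in the bounds below. In both cases the kernel on the line obeys the standard estimate $\int|\partial^mp_r(z)|(1+|z|/\sqrt r)\,dz\le C_mr^{-m/2}$. For bounded $r$ it follows that
\begin{equation}\label{heat}
\|\Delta^jS_rf\|_*\le Cr^{-j}\|f\|_*,\qquad
\|\partial^mS_rf\|_\infty\le Cr^{-m/2-2/7}\|f\|_* .
\end{equation}
The first bound uses translation invariance of $\|\cdot\|_*$. For the second, integrate by parts against the primitive of $f$ based at the evaluation point, which is at most $C\|f\|_*(|z|^a+|z|)$ at distance $|z|$.

\begin{lemma}\label{lem:heat}
Suppose that $\rho_t=\rho_0+\Delta h_t+Y_t$, with $h_t=\int_0^t\rho_s\,ds$ and $Y_0=0$. Then $J_t=\rho_t-S_t\rho_0$ satisfies
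\[
\nn{J}\le C\nn{Y},\qquad \|J_t-J_s\|_{C^{1/7}}\le C\nn{Y}(t-s)^{1/14}.
\]
\end{lemma}
\begin{proof}
Duhamel's formula gives $J_t=\int_0^tS_{t-u}\,dY_u$. After integration by parts,
\begin{align*}
J_t-J_s={}&S_{t-s}(Y_t-Y_s)-\int_s^t\Delta S_{t-u}(Y_t-Y_u)\,du\\
&+(S_t-S_s)Y_s-\int_0^s\Delta(S_{t-u}-S_{s-u})(Y_s-Y_u)\,du .
\end{align*}
By (\ref{heat}), $\Delta^jS_rf$ has norm at most $Cr^{-j-\nu}\|f\|_*$, with $\nu=0$ for $\|\cdot\|_*$ and $\nu=5/14$ for $C^{1/7}$. Put $d=t-s$. The first line is at most $C\nn{Y}d^{a-\nu}$. The second is at most $C\nn{Y}$ times
\[
s^{a-\nu}\min(1,d/s)+\int_0^sr^{a-\nu-1}\min(1,d/r)\,dr\le Cd^{a-\nu}.
\]
On the lattice, use summation by parts.
\end{proof}

\subsection{From activity to an interface}
\noindent Following Ref.~\cite{LDW}, we work with $y=\rho-\phi$. For any solution up to $\sigma_K$ we claim that
\begin{equation}\label{integ}
e^{h_t}y_t=y_0+(1-b)\int_0^te^{h}\rho^2\,ds+\cN_t,\qquad \cN_t=\int_0^te^{h}\,d\cM .
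\end{equation}
Indeed, Eq.~(\ref{mp}) gives
\[
e^{h_t}y_t-e^{h_s}y_s=e^{h_s}\Big(\int_s^t\phi\,dh-b\int_s^t\rho^2\,du+\cM_t-\cM_s\Big)+(e^{h_t}-e^{h_s})(\rho_t-\phi_t).
\]
By (\ref{prod}), (\ref{interp}) and the sewing lemma, the two terms containing $\phi$ cancel up to $O((t-s)^{36/35})$ in $\|\cdot\|_*$. Summing over a partition and letting the mesh vanish proves the claim.

For $b=1$, Eq.~(\ref{integ}) becomes Eq.~(\ref{qew}) once $\cN_t$ is identified with white noise under the curve $e^{2h_t}-1$. The next lemma is a quantitative form of Dudley's continuity of white noise on sets with smooth boundary~\cite{Dudley}.

\begin{lemma}\label{lem:W}
There is a version of $W(I,G)$, defined for all arcs $I$ and all $G\in C^{1+a}$, with the following properties almost surely. It is additive in $I$. It is jointly continuous in $I$ and $G$, when $G$ varies in a bounded subset of $C^{1+a}$ with the uniform topology. If $G$ and $\tilde G$ have the same value and slope at $x$, then
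\begin{equation}\label{tangent}
W([x,x+r],G)-W([x,x+r],\tilde G)=O(r^{6/5}).
\end{equation}
\end{lemma}
\begin{proof}
For affine functions $\alpha$, $W(I,\alpha)$ is a Gaussian field of four real parameters. The variance of an increment is locally bounded by a constant times the distance, so the field has a locally $1/3$-H\"older version.

Fix an integer $A$ and let $r=2^{-n}$. Consider the triples $(I,\alpha,\alpha')$ with parameters bounded by $A$, $|I|\le r$ and $\sup_I|\alpha-\alpha'|\le Ar^{1+a}$. The standard deviation of $W(I,\alpha)-W(I,\alpha')$ is $O(r^{17/14})$, and $17/14>6/5$. These triples have an $r^4$-net of size polynomial in $1/r$. Gaussian tails and Borel--Cantelli bound the difference by $Cr^{6/5}$ on the nets, for all $n$ and a random $C$. H\"older continuity adds $O(r^{4/3})$ off the nets.

Let $\alpha_x$ be the tangent line of $G$ at $x$. By the bound just proved, the sewing lemma applies to $\Xi(x,x')=W([x,x'],\alpha_x)$ with $\gamma=6/5$, uniformly on bounded subsets of $C^{1+a}$. Define $W(I,G)$ as the limit of the sums. It is continuous, as a uniform limit of continuous functions. For fixed $G$ the sums also converge in $L^2$ to the white noise integral. Finally, both terms in (\ref{tangent}) are within $O(r^{6/5})$ of the same $\Xi(x,x+r)$.
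\end{proof}

\begin{lemma}\label{lem:rep}
Take a solution with $b=1$ up to $\sigma_K$. On an extension of the probability space there is a white noise $W$, independent of $\mathcal F_0$, for which $h$ solves Eq.~(\ref{qew}) on $[0,\sigma_K]$.
\end{lemma}
\begin{proof}
This is a multiparameter time change in the spirit of Kurtz~\cite{Kurtz}. Stop all processes at $\sigma_K$ and put $\Gamma_t=e^{2h_t}-1$, so that $\cN$ has intensity $d\Gamma_s(x)\,dx$. Let $W'$ be an independent white noise. For bounded Borel $\psi(x,u)$ of compact support, set
\[
X_t=\int_0^t\!\!\int\psi(x,\Gamma_s(x))\,\cN(ds,dx),\qquad
W(\psi)=X_T+W'(\psi\,1_{u>\Gamma_T(x)}).
\]
The bracket of $X$ is $\iint_{u\le\Gamma_t(x)}\psi^2$, so $\exp(iX_t+\frac12\ip{X}_t)$ is a bounded martingale. Hence
\[
\E\big(e^{iW(\psi)}\mid\mathcal F_t\big)=\exp\Big(iX_t-\frac12\iint_{u>\Gamma_t(x)}\psi^2\Big).
\]
At $t=0$ this says that $W$ is a white noise independent of $\mathcal F_0$. Now let $G$ be smooth and deterministic. On the event $\{\Gamma_t\le G\}$, the same formula shows that $W(I,G)-\cN_t(I)$ is conditionally a centered Gaussian of variance $\int_I(G-\Gamma_t)$.

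Choose $\mathcal F_t$-measurable trigonometric polynomials $G_n\ge\Gamma_t$ with rational coefficients, bounded in $C^{1+a}$ and converging uniformly to $\Gamma_t$. Perturbed Fej\'er means will do. They take countably many values, so $W(I,G_n)\to\cN_t(I)$ in probability. Lemma~\ref{lem:W} gives $\cN_t(I)=W(I,\Gamma_t)$ almost surely, and then for all $t$ and $I$ by continuity. Eq.~(\ref{integ}) now reads
\begin{equation}\label{qew2}
\partial_th=\Delta h+F(h),\qquad F(h)=\phi_0+e^{-h}\big(\rho_0-\phi_0+W(\cdot,e^{2h}-1)\big),
\end{equation}
which is Eq.~(\ref{qew}).
\end{proof}

\subsection{No-passing rule and uniqueness}
\noindent The force $F$ has no pointwise values, but Middleton's no-passing rule~\cite{Middleton} still holds. The reason is that two tangent curves enclose very little noise.

\begin{lemma}\label{lem:pass}
Let $h$ and $\tilde h$ solve Eq.~(\ref{qew2}) with the same $W$ and $\rho_0$, and with data $\phi_0$ and $\phi_0+c$ for a constant $c>0$. Then $h\le\tilde h$ on their common time interval.
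\end{lemma}
\begin{proof}
Both solutions have initial velocity $\rho_0>0$, so both are strictly positive at positive times. Fix a small $s>0$ and put $k_t=\tilde h_{t+s}-h_t$, so that $k_0>0$. Suppose $k$ first vanishes at $(t,x)$. There $k=\partial k=0$ and $\partial_tk\le0$. Write $h=h_t$, $\tilde h=\tilde h_{t+s}$ and $I=[x,x+r]$. Integrating the two equations over $I$ gives
\[
\partial k_t(x+r)=\int_I\partial_tk-c\int_I(1-e^{-\tilde h})-\big(F(\tilde h)-F(h)\big)(I).
\]
With $G=e^{2h}-1$ and $\tilde G=e^{2\tilde h}-1$,
\[
F(\tilde h)-F(h)=(e^{-\tilde h}-e^{-h})\big(\rho_0-\phi_0+W(\cdot,\tilde G)\big)+e^{-h}\big(W(\cdot,\tilde G)-W(\cdot,G)\big).
\]
On $I$, the function $e^{-\tilde h}-e^{-h}$ is $O(r^{1+a})$ and its derivative is $O(r^a)$. By (\ref{prod}) and (\ref{tangent}), the two terms integrate to $O(r^{1+a})$ and $O(r^{6/5})$. Thus
\[
\partial k_t(x+r)\le-c(1-e^{-\tilde h(x)})\,r+o(r).
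\]
So $k_t<0$ just to the right of $x$, a contradiction. Let $s\to0$.
\end{proof}

\begin{proposition}\label{pr:uniq}
For almost every $(\zeta,W)$, any two solutions of Eq.~(\ref{qew}) agree on their common time interval. For every $b$, solutions of Eq.~(\ref{cdp}) up to $\sigma_K$ are unique in law.
\end{proposition}
\begin{proof}
Write $\phi_0=\vartheta+\zeta^\circ$, where $\vartheta$ is the spatial mean. It is a nondegenerate Gaussian, independent of $(\zeta^\circ,W)$. Fix $(\zeta^\circ,W)$. If uniqueness fails at $\vartheta$, there are two solutions and rationals $(t,x,u)$ with $h_t(x)<u<h'_t(x)$. By Lemma~\ref{lem:pass}, one triple cannot serve two different values of $\vartheta$. So uniqueness fails for at most countably many $\vartheta$. The set of data where it fails is a projection of a Borel set, hence universally measurable, and Fubini's theorem shows that it is null.

By Lemma~\ref{lem:rep}, a solution with $b=1$ up to $\sigma_K$ is therefore a fixed measurable function of $(\zeta,W)$. Its law is unique.

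For general $b$, use Dawson's Girsanov transformation~\cite{Dawson}. Weight the probability by the stochastic exponential of $\frac{b-1}2\int_0^{\sigma_K}\!\int\rho\,d\cM$, whose bracket is bounded. Under the new measure, $\cM-(b-1)\int\rho^2ds$ is a martingale measure, so the process is a solution with $b=1$. The inverse density is (\ref{rn}) with $\sigma_K$ in place of $T$. It is a functional of the path, so the original law is determined.
\end{proof}

\subsection{Absence of blow-up}
\begin{proposition}\label{pr:blow}
Let $b>0$, and let $p_K$ be the probability that a solution up to $\sigma_K$ reaches the value $K$. Then $p_K\to0$ as $K\to\infty$.
\end{proposition}
\begin{proof}
All bounds are on $[0,\sigma_K]$. The symbol $O_P$ hides random factors whose laws are tight uniformly in $K\ge1$.

\emph{Energy.} Put $H_t=\ip{h_t,1}$. By (\ref{interp}), $\partial h$ has zero quadratic variation in time, so $\ip{\int_0^t\Delta h\,dh,1}=-\frac12\|\partial h_t\|_2^2$. Testing Eq.~(\ref{mp}) with $f=1$ gives
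\[
\dot H_t+b\int_0^t\|\rho_s\|_2^2\,ds+\tfrac12\|\partial h_t\|_2^2=\ip{\rho_0,1}+\ip{\phi_0,h_t}+\ip{\cM_t,1}.
\]
Here $|\ip{\phi_0,h_t}|\le C\|\phi_0\|_*(H_t+\|\partial h_t\|_2)$. The last term is a Brownian motion at time $2H_t$, so it is $O_P(1+H_t)$. Gronwall's lemma shows that $H$, $\|\partial h\|_2$, $\iint\rho^2$ and hence $\sup h$ are $O_P(1)$.

\emph{Noise and memory.} As long as $h$ stays below a fixed level, the bracket of $\cN(I)$ over $[s,t]$ is at most $C|I|\min(1,K(t-s))$. Stopping at that level and using (\ref{kolm}), we get
\[
\sup_t\|\cN_t\|_*=O_P(1),\qquad \nn{\cN}=O_P(K^{1/2}).
\]
By Eq.~(\ref{integ}), $y=e^{-h}(y_0+\cN)+m$ with $m_t=(1-b)e^{-h_t}\int_0^te^h\rho^2ds$. We have $|m|\le CK$, $|\partial_tm|\le CK\rho$ and $\|m_t\|_{L^1}=O_P(1)$. Thus $|m_t(I)|=O_P(\min(1,K|I|))$. By Cauchy--Schwarz, $|(m_t-m_s)(I)|=O_P(\min(1,K\sqrt{|I|(t-s)}))$. It follows that
\[
\sup_t\|m_t\|_*=O_P(K^{3/7}),\qquad\nn{m}=O_P(K^{6/7}).
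\]

\emph{Slope.} Since $h_t=\int_0^tS_{t-s}(\phi_0+y_s)\,ds$, the bounds (\ref{heat}) and (\ref{prod}) give
\[
\|\partial h_t\|_\infty\le O_P(1)\int_0^t(t-s)^{-11/14}\big(K^{3/7}+\|\partial h_s\|_\infty\big)\,ds .
\]
Gronwall's lemma for an integrable kernel yields $\|\partial h\|_\infty=O_P(K^{3/7})$.

\emph{Conclusion.} Let $B=K+\nn{\Delta h}$ and $d=t-s$. Using (\ref{interp}),
\begin{align*}
\|h_t-h_s\|_\infty&=O_P(\min(1,Bd))=O_P(B^{3/7}d^a),\\
\|\partial(h_t-h_s)\|_\infty&=O_P(\min(B^{3/7},Bd^{3/5}))=O_P(B^{41/49}d^a).
\end{align*}
So $\|e^{-h_t}-e^{-h_s}\|_{C^1}=O_P(B^{6/7}d^a)$, and (\ref{prod}) gives
\[
\nn{y}=O_P(K^{3/7}K^{1/2}+B^{6/7})=O_P(B^{13/14}).
\]
Lemma~\ref{lem:heat} with $Y=y-y_0$ gives $\sup\rho+\nn{\Delta h}\le C(1+\nn{y})$. On the event that $\rho$ reaches $K$, this says $B=O_P(B^{13/14})$, and hence $K\le B=O_P(1)$. The probability of this tends to zero.
\end{proof}

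\section{Analytical treatment of the particle models}\label{sec:part}
\noindent We drop the superscript $\eps$ where no confusion can arise. Write $\bar f=Pf=f+\eps^2\Delta f/3$ for the average over three adjacent districts, so that $\mu g_c(P-1)=\tau\Delta$.

Fix $T$ and $K>\max\rho_0$; constants may now depend on both. Stop the process at the first time $\sigma^\eps$ at which $t\ge T$, or $\max\rho_t\ge K$, or $\max|\phi_t|>1/\eps$, or some restaurant holds five or more agents. Before $\sigma^\eps$, each district has $O(\kappa)$ crowded restaurants and the ring has $O(1/\tau)$. Also, by Eq.~(\ref{fields}),
\begin{equation}\label{frac}
n_1/R=g_c+\tau\phi/\mu+O(\tau)=g_c+O(\eps),\qquad n_0/R=q+O(\eps).
\end{equation}

\subsection{Large crowds are rare}
\noindent In each step, first remove all leavers and then let them land one at a time. Call a landing a \emph{collision} if its target was crowded at the start of the step, or has already received an agent in this step. Each landing is a collision with conditional probability $O(\kappa/R)=O(\tau)$. So the number of collisions in a step is dominated by a binomial variable of bounded mean.

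\begin{lemma}\label{lem:rare}
Let $\Lambda=\log^7L$. With probability tending to one, the following hold up to and including time $\sigma^\eps$. No restaurant holds five or more agents. At most $\Lambda$ restaurants hold three or more at any one time. Finally, $\sum_{t,x}n_4(t,x)\le\Lambda$.
\end{lemma}
\begin{proof}
With high probability, every step has at most $\log L$ collisions. By (\ref{hyp}), with high probability no restaurant holds three or four agents for $\log^2L$ consecutive steps without a departure. Initially there are no such restaurants. So each one has received a collision in the last $O(\log^2L)$ steps, and there are $O(\log^3L)$ of them at every stage.

A given restaurant receives $O(\tau)$ landings per step in expectation. While the preceding bound holds, the expected total number of landings on restaurants already holding three agents is thus $O(\log^3L)$. With high probability there are at most $\log^4L$. They produce $O(\log^6L)$ pairs of a restaurant and a step in which it holds four agents. The chance of a further landing on one of these is $O(\tau\log^6L)$.
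\end{proof}

\subsection{Drift and noise}
\noindent In $\kappa y=\kappa(\rho-\phi)$, a restaurant with $0$, $1$ or $2$ agents has weight
\[
w_0=g_c^2,\qquad w_1=-g_cq,\qquad w_2=q^2 .
\]
Define also $w_3=q^2+\chi$ and $w_j=0$ for $j\ge4$, and put $\tilde y=\kappa^{-1}\sum_jw_jn_j$. In the absence of larger crowds, $\tilde y-y=O(\eps(n_3+n_4))$. The definitions of $q$ and $\chi$ give
\begin{equation}\label{harm}
\E\,w_{j-D_j}=w_j\qquad(j\le3).
\end{equation}
Triples contribute to the quadratic term of the limit. The choice of $w_3$ accounts for them without a local equilibrium argument.

\begin{lemma}\label{lem:drift}
There are constants with $b_1+b_2=b$ such that, for $t<\sigma^\eps$,
\begin{equation}\label{drift}
\E(\tilde y_{t+\tau}-\tilde y_t\mid\mathcal F_t)=\tau\big(\phi\bar\rho-b_1\rho\bar\rho-b_2\bar\rho^2\big)+O\big(\tau\eps(1+n_3)+\eps n_4\big).
\end{equation}
If at most $\Lambda$ restaurants hold three or more agents, then for smooth $f$, uniformly in the configuration,
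\begin{equation}\label{var}
\operatorname{Var}\big(\ip{\tilde y_{t+\tau},f}\mid\mathcal F_t\big)=2\tau\ip{\rho_t,f^2}+o(\tau).
\end{equation}
\end{lemma}
\begin{proof}
The number of arrivals at a given restaurant is a sum of $O(\kappa)$ independent variables, one for each nearby crowded restaurant. Each equals $1$ with probability $\mu_j/(3R)+O(R^{-2})$ and exceeds $1$ with probability $O(R^{-2})$. We may replace the sum by a Poisson variable of mean $z=\mu\kappa\bar\rho/R=g_c\tau\bar\rho$, independent of the restaurant's own departures. The error in total variation is $O(\kappa/R^2)$, plus $O(1/R)$ if the restaurant is crowded. The total effect on the drift of $\tilde y$ is $O(1/R)=O(\tau\eps)$.

Now expand in $z$. With $\nabla w_j=w_{j+1}-w_j$, the drift of $\kappa\tilde y$ becomes
\[
\sum_jn_j\,\E\Big[w_{j-D_j}-w_j+z\nabla w_{j-D_j}+\frac{z^2}2\nabla^2w_{j-D_j}\Big]+O(Rz^3).
\]
The term of order zero is $O(n_4)$, by (\ref{harm}). Since $\nabla w_0=-g_c$, $\nabla w_1=q$ and $\nabla w_2=\chi$, the coefficient of $z$ is, up to $O(n_3+n_4)$,
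\[
-g_cn_0+qn_1+\big[(1-\mu g_c)\chi-\mu q^2\big]n_2 .
\]
To the same precision, $-g_cn_0+qn_1=\kappa\phi/g_c-(1+q)n_2$ and $n_2=\kappa\rho$. By (\ref{frac}), the coefficient of $z^2/2$ is
\[
n_0+(\chi-q)n_1+O(\kappa)=R\big(q^2+g_c\chi+O(\eps)\big).
\]
This proves (\ref{drift}) with
\[
b_1=g_c\big[1+q+\mu q^2-(1-\mu g_c)\chi\big],\qquad b_2=-\tfrac12\mu g_c(q^2+g_c\chi),
\]
whose sum is (\ref{b}).

For the variance, compare $(\kappa/\eps)\ip{\tilde y_{t+\tau}-\tilde y_t,f}$ with the sum, over doubly occupied restaurants, of the independent variables
\[
f(x)(w_{2-D_2}-w_2)+\sum_{i\le D_2}f(x_i)\,c_i .
\]
Here $x$ is the district of the restaurant and $x_i$ is the destination district of its $i$th leaver. We set $c_i=-g_c$ if the target restaurant was empty at time $t$, and $c_i=q$ otherwise. The two quantities differ only through collisions and larger crowds, so their $L^2$ distance is $O(\Lambda)=o(\tau^{-1/2})$. By (\ref{frac}), each variable has variance
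\[
f(x)^2\big[\pi_2(2)(g_c-q)^2+\pi_2(1)q^2+\mu qg_c\big]+O(\eps)=2\mu qg_c^2f(x)^2+O(\eps).
\]
Since $\mu qg_c^2\eps/\kappa\sim\tau$, summing gives (\ref{var}).
\end{proof}

Let $\cM^\eps$ and $U$ be the martingale parts of $\tilde y$ and $\phi$. The drift of $\phi$ is exactly $\mu g_c(P-1)\rho=\tau\Delta\rho$, so
\begin{equation}\label{cons}
\phi_t=\phi_0+\Delta h_t+U_t .
\end{equation}
Put also $\cN^\eps_t=\sum_{s<t}e^{\bar h_{s+\tau}}(\cM^\eps_{s+\tau}-\cM^\eps_s)$. The weight is bounded and $\mathcal F_s$-measurable.

We use McDiarmid's inequality~\cite{McD}: a function of independent variables that changes by at most $d_i$ when the $i$th variable changes is sub-Gaussian about its mean, with variance parameter $\sum_id_i^2/4$. A step is driven by one independent variable per crowded restaurant. Changing that variable moves at most four agents, within three adjacent districts. So the one-step increments of $\cM^\eps(I)$, $\cN^\eps(I)$ and $U(I)$ are conditionally sub-Gaussian with parameter $C(\eps/\kappa)^2\kappa|I|/\eps\le C\tau|I|$. By (\ref{kolm}),
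\begin{equation}\label{marts}
\E\big(\nn{\cM^\eps}+\nn{\cN^\eps}+\nn{U}\big)\le C .
\end{equation}
For smooth $f$, moving an agent to an adjacent district changes $\ip{\phi,f}$ by only $O(\eps^2/\kappa)$. Hence $\E\sup_t\ip{U_t,f}^2=O(\eps^2)$.

\subsection{Tightness}
\noindent Initially, the variables $\phi_0^\eps(x)$ are independent, with mean $\theta$ and variance $(1+o(1))/\eps$. The central limit theorem, Rosenthal's moment inequality and (\ref{kolm}) show that $\phi_0^\eps\to\theta+\zeta$ in law and that $\|\phi_0^\eps\|_*$ is tight. Likewise $r^\eps=\rho^\eps_0-\rho_0$ has $\E\|r^\eps\|_*=O(\eps)$. On the lattice,
\begin{equation}\label{inverse}
\|f\|_\infty\le\eps^{-4/7}\|f\|_*,\qquad \nn{f}\le C\eps^{-6/7}\sup_t\|f_t\|_* .
\end{equation}
So $S_tr^\eps$ tends to zero in probability, both uniformly and in $\nn{\cdot}$.

Work on the event of Lemma~\ref{lem:rare}. We have
\[
e^{\bar h_{t+\tau}}\tilde y_{t+\tau}-e^{\bar h_t}\tilde y_t=e^{\bar h_{t+\tau}}\big[\tilde y_{t+\tau}-\tilde y_t+(1-e^{-\tau\bar\rho_t})\tilde y_t\big].
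\]
The last term in brackets is $\tau\bar\rho(\rho-\phi)+O(\tau\eps\Lambda)$. It cancels the singular term $\tau\phi\bar\rho$ of (\ref{drift}), leaving a drift $O(\tau+\eps n_4)$. Summing, and using $y-\tilde y=O(\eps\Lambda)$, we obtain
\[
y_t=e^{-\bar h_t}(y_0+\cN^\eps_t+V_t),\qquad V_0=0,\qquad |V_t-V_s|\le C(t-s)+C\eps\Lambda .
\]
Since $\eps\Lambda=o(\tau^a)$, we have $\nn{V}\le C$. Then (\ref{prod}) and (\ref{interp}) give
\[
\nn{y}\le C\big(1+\|y_0\|_*+\nn{\cN^\eps}\big)\big(1+\nn{\Delta h}^{7/10}\big).
\]
By Eq.~(\ref{cons}), Lemma~\ref{lem:heat} applies with initial value $\rho_0^\eps$ and $Y=U+y-y_0$. It gives
\[
\nn{\Delta h}\le\nn{S_\cdot\rho_0^\eps}+C\big(\nn{U}+\nn{y}\big).
\]
As $7/10<1$, these two inequalities and (\ref{marts}) show that $\nn{\Delta h}$, $\nn{y}$ and $\nn{\phi}$ are tight. By the second bound of Lemma~\ref{lem:heat}, the stopped $\rho^\eps$ is tight in the uniform topology. So are $\partial h^\eps$ and the spatial primitives of $\phi^\eps$ and $\cM^\eps$.

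These bounds include the time $\sigma^\eps$. By (\ref{inverse}), the condition $\max|\phi|>1/\eps$ causes the stopping with vanishing probability. With high probability, the process is therefore stopped only by reaching time $T$ or activity $K$.

\subsection{Passage to the limit}
\noindent Take a joint subsequential limit of these stopped fields and of $\sigma^\eps$. The limit of $\sigma^\eps$ is at least the time $\sigma_K$ of the limiting path. Eq.~(\ref{cons}) becomes $\phi=\phi_0+\Delta h$, and $\nn{\Delta h}<\infty$ by lower semicontinuity. Summing (\ref{drift}) gives, with high probability,
\[
y_t-y_0=\sum_{s<t}\phi_s(\bar h_{s+\tau}-\bar h_s)-\tau\sum_{s<t}(b_1\rho_s\bar\rho_s+b_2\bar\rho_s^2)+\cM^\eps_t+O(\eps\Lambda).
\]
By the sewing lemma, the first sum differs in $\|\cdot\|_*$ from its version on a partition of fixed mesh $d$ by a tight multiple of $d^{1/35}$. The coarse sum converges as a distribution, because $h^\eps$, $\partial h^\eps$ and the primitive of $\phi^\eps$ converge uniformly. Letting $d\to0$ identifies the limit of the first sum as $\int\phi\,dh$. So Eq.~(\ref{mp}) holds.

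The martingales $\ip{\cM^\eps,f}$ and their brackets are bounded in every $L^p$, by the sub-Gaussian estimate. By (\ref{var}), the limit is a martingale with bracket $2\ip{h,f^2}$. Every limit point is thus a solution up to $\sigma_K$, and Proposition~\ref{pr:uniq} determines its law up to that time.

It follows that $\limsup_\eps\mathbb P(\sigma^\eps<T)\le p_K$, which vanishes as $K\to\infty$ by Proposition~\ref{pr:blow}. Hence the unstopped fields converge in law on $[0,T]$, and the limit is a solution. As $T$ is arbitrary, this proves the convergence of the fields in Theorem~\ref{th:conv}.

Rule (S) has $b=1$, so $\mathbf P_1$ exists. Lemma~\ref{lem:rep} and Propositions~\ref{pr:uniq} and~\ref{pr:blow} now give the first part of Theorem~\ref{th:dep}. For any $b>0$, the density (\ref{rn}) stopped at $\sigma_K$ defines a solution with parameter $b$ up to $\sigma_K$. So the unstopped density has mean at least $1-p_K$ for every $K$. It is therefore a positive martingale in $T$, and it defines a global solution. Together with Proposition~\ref{pr:uniq}, this proves Theorems~\ref{th:well} and~\ref{th:dep}.

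\subsection{The time to reach a frozen state}
\noindent Uniform convergence of $\rho^\eps$ prevents freezing before $t_f$ in the limit. It remains to show that a small activity dies out quickly. Stop the process also when $\|\phi_t\|_*$ exceeds a constant $K'$. Stopping before $T$ remains unlikely if $K$ and then $K'$ are large.

Let $\omega_t$ be the mean-zero solution of $\Delta\omega_t=\bar\phi_t-\ip{\phi_0,1}/\ell$, and put $\psi=e^{-\omega}$. Before stopping, $\|\omega\|_{C^1}\le C$ and $|\phi|\le1/\eps$. Taylor expansion gives $\Delta\psi=-\psi\bar\phi+O(1)$ and $P(\phi\psi)=\psi\bar\phi+O(1)$. Thus
\begin{equation}\label{test}
\Delta\psi+P(\phi\psi)=O(1).
\end{equation}

The weight $\psi$ changes slowly. The conditional mean of $\omega_{t+\tau}-\omega_t$ is $\tau\bar\rho$ minus its spatial average. One jump changes the increment of $\omega$ across an arc $I$ by $O(\eps\tau)$ if it occurs within $O(\eps)$ of $I$, and by $O(\eps\tau|I|)$ otherwise. So $\omega_{t+\tau}-\omega_t$ is bounded, and its increment across $I$ is sub-Gaussian about its mean with parameter $C\tau^2|I|$. Chaining gives $\E(\|\psi_{t+\tau}-\psi_t\|_\infty\mid\mathcal F_t)\le C\tau$.

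For a large constant $A$, set
\[
Z_t=\sum_x\psi_t(x)\Big(n_2+An_3+A^2\sum_{j\ge4}n_j\Big).
\]
This is comparable to the number of crowded restaurants. Write $Z_{t+\tau}-Z_t=Q+Q'$, where $Q$ is a sum of independent bounded terms, one per crowded restaurant. Each term is the change in that restaurant's weight due to its departures, plus $\psi_t(x_i)$ for each of its leavers whose target, in district $x_i$, held exactly one agent at time $t$. The remainder $Q'$ comes from collisions and from the change of $\psi$, so $\E(|Q'|\mid\mathcal F_t)\le C\tau Z_t$.

By (\ref{frac}) and (\ref{test}), the term of a doubly occupied restaurant has mean
\[
-\mu g_c\psi+\mu P(\psi n_1/R)=\tau\big(\Delta\psi+P(\phi\psi)\big)+O(\tau)=O(\tau).
\]
The terms of larger crowds have negative mean if $A$ is large. So the drift of $Z$ is at most $C\tau Z$. Every term also has variance bounded below, because $n_1/R$ is close to $g_c\in(0,1)$. By the Paley--Zygmund inequality and $\tau Z=o(\sqrt Z)$, we have $|Z_{t+\tau}-Z_t|\ge c\sqrt{Z_t}$ with conditional probability at least $c$. Since $\sqrt{1+u}\le1+u/2-c\min(u^2,1)$ for $u\ge-1$,
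\[
\E\big(\sqrt{Z_{t+\tau}}-\sqrt{Z_t}\mid\mathcal F_t\big)\le C\tau\sqrt{Z_t}-c/\sqrt{Z_t}\qquad(Z_t>0).
\]
Thus, for some $c_1,c_2>0$, the process $\sqrt{\tau Z}$ has drift at most $-c_2\tau$ per step while $0<\tau Z\le c_1$.

Start at the first time when $\ip{\rho^\eps,1}\le\lambda$, so that $\tau Z\le C\lambda$. By optional stopping, $\tau Z$ exceeds $c_1$ with probability $O(\sqrt\lambda)$. The expected time until it vanishes, exceeds $c_1$ or is stopped is also $O(\sqrt\lambda)$. So, except with probability $O(\lambda^{1/4})$, the system freezes or is stopped within a further time $\lambda^{1/4}$. When $t_f<T$, the starting time is at most $t_f+o(1)$. Let $\eps\to0$ and then $\lambda\to0$, and finally remove the cutoffs. This completes the proof of Theorem~\ref{th:conv}.\hfill$\square$

\section{Summary and discussions}\label{sec:sum}
\noindent On a ring with long-range moves, near-critical crowd dynamics and stochastic sandpiles have a common continuum description. Their activity, density and freezing time converge to those of the C-DP equations, and the rule enters only through the number $b$. The Abelian sandpile lies exactly at the value $b=1$, where the limit is a pinned elastic interface. Every other rule satisfying (\ref{hyp}) gives the same process reweighted by the explicit density (\ref{rn}). The limits therefore share all their almost sure properties on bounded time intervals. This gives a precise form, in the long-range regime, to the agreement between crowd dynamics and the Manna model observed in Ref.~\cite{Ghosh}.

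Absolute continuity on bounded windows does not imply equality of critical exponents. That would require control of the density (\ref{rn}) as $\ell$ and $T$ grow, where Ref.~\cite{LDW} argues that the value of $b$ is irrelevant. We have also not treated fixed-range moves, higher dimensions or initial states with macroscopic activity, and we have not shown that $t_f$ is almost surely finite.

\end{document}
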